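# Nonmonotone Trust Region Methods with a Tightly Truncated Conjugate Gradient Path Avoid the Saddle Points of a Generic Function from All but Countably Many Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonmonotone trust region method whose steps lie on the truncated conjugate gradient path of the exact quadratic model. This path can miss negative curvature, so the standard second order theory does not apply. Suppose that the radii come from a fixed discrete set, and that the inner residual tolerance is zero or of order $\|\nabla f\|^{1+\theta}$ with $\theta>1$. We prove that, for a generic $C^3$ objective, every bounded infinite run converges quadratically to a strict local minimizer, and that only countably many starting points admit a finite run. No randomization or eigenvalue computation is used, and the step is not assumed to be bounded by a multiple of the gradient. In dimension at least two, the conclusion fails on an open set of objectives when $\theta\le1$.

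*AMS Subject Classifications:* 65K05, 90C26, 90C30

*Key words:* Unconstrained optimization, trust region, curvilinear path, nonmonotone, conjugate gradients, saddle point.

## 1. Introduction

Our subject is the problem

$$(P)\qquad \min f(x),\qquad x\in R^n,$$

where $f$ has three continuous derivatives. A stationary point is called a *saddle* if its Hessian has a negative eigenvalue, and *nondegenerate* if its Hessian is nonsingular.

Xiao and Zhou [20] joined the curvilinear trust region framework of Bulteau and Vial [2] to the nonmonotone rule of Grippo, Lampariello and Lucidi [10]. Their first and second order results for this method (NTRCP), Theorems 3.1 and 3.2 of [20], use the following hypotheses, whose labels we keep.

**A6.** The steps and gradients satisfy $\|s_k\|\le c_3\|g_k\|$ for some constant $c_3$.

**A8.** The model decrease for the radius $\delta$ is at least $c_4(-\lambda_1)\delta^2$, where $c_4>0$ and $\lambda_1$ is the least eigenvalue of the model Hessian.

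The algorithm does not enforce A6. Conditions like A8 underlie both the classical and the recent second order theory [4, 15, 16]. But the path implemented in [20], the conjugate gradient path of Steihaug [17] and Toint [19], sees no negative curvature when the gradient is orthogonal to the corresponding eigenvectors.

Later work deals with this difficulty by adding an eigenvalue oracle [5, 9] or by randomizing the subproblem [3]. The closest result is that of Dragomir, Jiang, Sun and Boumal [7]. They start conjugate gradients from a random vector and obtain convergence to a minimizer with high probability, for functions with uniformly nondegenerate stationary points. Zeng et al. [21] prove saddle avoidance for a MINRES line search under an additional hypothesis at the accumulation point. For gradient methods, stable manifold theory gives avoidance from almost every starting point [12, 14]. There an uncountable exceptional set is unavoidable: under gradient descent with a small fixed step, a nondegenerate saddle with $m$ positive eigenvalues attracts a manifold of dimension $m$.

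We show that the deterministic conjugate gradient path behaves differently when its residual tolerance is tight, that is, zero as in [20] or of order $\|g_k\|^{1+\theta}$ with $\theta>1$.

1. At a nondegenerate saddle satisfying an explicit generic condition on the third derivative, *no* infinite run converges to the saddle, whatever the starting point and the admissible choice of radii (Theorem 3.2).
2. For generic $f$ and radii in a discrete set, neither A6 nor A8 is needed. Every bounded infinite run converges quadratically to a strict local minimizer, and only countably many starting points can lead exactly onto a stationary point (Theorem 3.4).
3. For $n\ge2$, the threshold $\theta>1$ is exact (Problem 4.3).

To our knowledge these results are new for the monotone method too. Compared with [20], we restrict attention to one path and to exact derivatives, bound the factor by which a radius is reduced, and measure nonmonotone decrease by the predicted reduction (see Remark 2.2).

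Section 2 states the algorithm. Section 3 contains the convergence analysis, and Section 4 gives three examples which delimit it. All norms are Euclidean, and arithmetic is exact.

## 2. NTRCP Algorithm with Conjugate Gradient Path

Write $g(x)=\nabla f(x)$ and $B(x)=\nabla^2f(x)$. Let $f_k,g_k,B_k$ be the values at $x_k$, and put

$$\phi_k(w)=f_k+g_k^Tw+\tfrac12w^TB_kw .$$

Fix $\kappa\in[0,1)$ and $\theta>0$. For $g\neq0$ and symmetric $B$, the path $\Gamma(g,B)$ starts at $w_0=0$, with $r_0=g$ and $p_0=-g$. If $p_j^TBp_j\le0$, it ends with the ray $\{w_j+tp_j:t\ge0\}$. Otherwise it follows a segment to the *vertex*

$$w_{j+1}=w_j+\frac{\|r_j\|^2}{p_j^TBp_j}\,p_j,\qquad\text{with residual } r_{j+1}=g+Bw_{j+1}.$$

It ends at this vertex if

$$\|r_{j+1}\|\le\|g\|\min\{\kappa,\|g\|^\theta\},\tag{2.1}$$

and otherwise continues with $p_{j+1}=-r_{j+1}+(\|r_{j+1}\|/\|r_j\|)^2p_j$. We call the tolerance *tight* if $\kappa=0$ or $\theta>1$. The stopping rule of [20] is $\kappa=0$.

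The path has at most $n$ pieces. Along it the norm increases strictly and the model decreases strictly [17]. Its first piece is the steepest descent segment or ray. Hence $\Delta_{\max}=\sup\{\|w\|:w\in\Gamma(g,B)\}$ and every $s\in\Gamma(g,B)$ satisfy

$$\Delta_{\max}\ge\frac{\|g\|}{\|B\|},\qquad -g^Ts-\tfrac12s^TBs\ge\tfrac12\|g\|\min\Big\{\|s\|,\frac{\|g\|}{\|B\|}\Big\}.\tag{2.2}$$

Let $\Pi(B)$ be the orthogonal projection onto the span of the eigenvectors of $B$ with negative eigenvalues. If the path is bounded and $r$ is its last residual, then

$$\|\Pi(B)g\|\le\|r\|.\tag{2.3}$$

Indeed, $r=\psi(B)g$, where $\psi(0)=1$ and the roots of the polynomial $\psi$ are the eigenvalues of the compression of $B$ to the span of the directions $p_j$ used. These directions are conjugate and have positive curvature. So the roots are positive, and $\psi\ge1$ on the negative axis.

**Algorithm 2.1**

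*Data:* $x_0\in R^n$, $0<\mu_0\le\mu<1$, $\gamma_0\in(0,1)$, an integer $M\ge0$, a set $D\subset(0,\bar\Delta]$ which contains $\bar\Delta$ and meets $[\gamma_0\delta,\delta)$ for every $\delta\in(0,\bar\Delta]$, and $\Delta^0\in D$.

*Step 1.* Put $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise form $\Gamma^k=\Gamma(g_k,B_k)$, and put

$$R_k=f_{l(k)}=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad \delta^k=\min\{\Delta^k,\Delta^k_{\max}\}.$$

*Step 3.* Let $s_k$ be the point of norm $\delta^k$ on $\Gamma^k$.

*Step 4.* Put $pred_k=f_k-\phi_k(s_k)$ and $\rho_k=(f_k-f(x_k+s_k))/pred_k$.

*Step 5.* The step must be accepted if $\rho_k\ge\mu$. It must be rejected unless

$$f(x_k+s_k)\le R_k-\mu_0\,pred_k.\tag{2.4}$$

In the remaining case either decision is allowed. After a rejection, replace $\delta^k$ by an element of $D\cap[\gamma_0\delta^k,\delta^k)$ and return to Step 3.

*Step 6.* Put $x_{k+1}=x_k+s_k$. Choose $\Delta^{k+1}\in D$ with $\Delta^{k+1}\ge\delta^k$ if $\rho_k\ge\mu$, and $\Delta^{k+1}\ge\gamma_0\delta^k$ otherwise. Increase $k$ by one and return to Step 2.

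A *run* is any sequence produced by admissible choices. Unless a trial step is meant, $s_k,\delta^k,pred_k,\rho_k$ refer to the accepted step. The step is *full* if $\delta^k=\Delta^k_{\max}$; it is then the last vertex of a bounded path. If it is not full, then $\delta^k\in D$. We call $D$ *discrete* if its only accumulation point is $0$, as for $D=\{2^{-i}\bar\Delta:i\ge0\}$.

**Remark 2.1.** The classical Steihaug–Toint method, with a capped radius that is doubled, kept or quartered, is an instance with $M=0$ and discrete $D$. Accepting whenever (2.4) holds gives the common nonmonotone test; see for example [18].

**Remark 2.2.** In [20] a step is accepted if $\rho_k\ge\mu$ or, for $M>0$, if $f(x_k+s_k)\le R_k-\gamma\delta^k\|g_k\|$. Under A6 and $\|B_k\|\le\sigma$ we have $pred_k\le(1+\sigma c_3/2)\delta^k\|g_k\|$, so (2.4) holds for some $\mu_0>0$. Thus Algorithm 2.1 with $D=(0,\bar\Delta]$ includes the runs on this path covered by the theory of [20], provided that their radius reduction factors are bounded away from zero.

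**Theorem 2.1.** *If $D$ is discrete, each iteration of Algorithm 2.1 makes finitely many trials.*

*Proof.* Infinitely many rejections would give $\delta^k\to0$ for a fixed $k$. Then $\rho_k\to1$ by (2.2) and Taylor's theorem, which forces acceptance. Q.E.D.

## 3. Convergence Analysis

The assumptions require two definitions.

First, let $x^*$ be a nondegenerate saddle. Put $H=B(x^*)$ and $T=\nabla^3f(x^*)$, and let $E_+$ be the span of the eigenvectors of $H$ with positive eigenvalues. The leading term of the error after a Newton step is

$$Q(u)=\tfrac12H^{-1}T[u,u].$$

We call $x^*$ *regular of order $L$* if there is no $u\ne0$ with

$$u,\ Q(u),\ Q^2(u),\ \dots,\ Q^L(u)\in E_+,\tag{3.1}$$

where powers denote composition. We call it *regular* if this holds for some $L$. For example, let $n=2$ and let $H$ have eigenvectors $e_+,e_-$ with eigenvalues of opposite signs. Then regularity means $T[e_+,e_+,e_-]\ne0$.

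Second, for $\delta\in D$ let $S_\delta$ be the closure of the set of triples $(g,B,s)$, $g\neq0$, in which $s$ is a vertex or the point of norm $\delta$ of the path $\Gamma(g,B)$ with $\kappa=0$. Let

$$Z_\delta=\{(0,B,s):\|s\|=\delta,\ s^TBs=0\}.$$

A pair $(y,y')$ is a *link* if $(g(y),B(y),y'-y)$ lies in some $S_\delta$, and a *flat link* if it lies in some $Z_\delta$. A truncated path is an initial part of the path with $\kappa=0$, so consecutive iterates always form a link. A *connection* is a finite sequence $y_0,\dots,y_q$, $q\geq1$, such that $(y_0,y_1)$ is a flat link, the other consecutive pairs are links, and $y_q$ is stationary.

**G1.** Every stationary point is nondegenerate.

**G2.** Every saddle is regular of order $n-1$.

**G3.** The set $D$ is discrete, and there is no connection.

**G4.** Only countably many points can be joined to a stationary point by a finite chain of links.

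These conditions involve only $f$ and $D$. To say that they are generic, fix any $f^\circ\in C^3(R^n)$ and let $\mathcal F=f^\circ+C_b^3$. Here $C^3_b$ is the Banach space of $C^3$ functions whose derivatives of orders $0$ to $3$ are bounded. If $f^\circ$ has compact level sets, so does every $f\in\mathcal F$. All runs are then bounded, because (2.4) gives $f_k\le f(x_0)$.

A subset of $\mathcal F$ is called *generic* if it contains a dense $G_\delta$ set which is also prevalent. Prevalence is the infinite dimensional version of "almost every" introduced in [11]. We use three facts from that paper:

- A Borel set is prevalent if there is a finite dimensional space such that, for every $f$, the set contains $f+h$ for almost every $h$ in that space.
- Prevalent sets are dense.
- Countable intersections of prevalent sets are prevalent.

For a bounded run, let $\sigma\ge1$ bound the second and third derivatives of $f$ on a closed ball containing all iterates and trial points. Every trial step $s_k$ of length $\delta$ then satisfies

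$$pred_k\ge\tfrac12\|g_k\|\min\{\delta,\|g_k\|/\sigma\},\qquad|f(x_k+s_k)-\phi_k(s_k)|\le\sigma\delta^3/6.\tag{3.2}$$

**Lemma 3.1.** *For a bounded infinite run there is $c\in(0,1/\sigma]$ such that every trial step of length at most $c\|g_k\|$ has $\rho_k\ge\mu$, and*

$$\delta^k\ge\min\{\Delta^k,c\|g_k\|\}.\tag{3.3}$$

*Moreover, $R_k$ is nonincreasing with a finite limit $R_*$, and*

$$\lim_{k\to\infty}\ \min_{1\le i\le M+1}pred_{k+i}=0.\tag{3.4}$$

*Proof.* Let $c'=\min\{1/\sigma,\,3(1-\mu)/(\sigma\bar\Delta)\}$. For $\delta\le c'\|g_k\|$, (3.2) gives $|\rho_k-1|\le\sigma\delta^2/(3\|g_k\|)\le1-\mu$. Also $\Delta^k_{\max}\ge c'\|g_k\|$. So $c=\gamma_0c'$ has the stated properties.

By (2.4), $R_{k+1}\le\max\{R_k,f_{k+1}\}=R_k$, and $R_k$ is bounded below. Applying (2.4) at the iterations $k+1,\dots,k+M+1$ gives

$$R_{k+M+2}\le R_k-\mu_0\min_{1\le i\le M+1}pred_{k+i},$$

which proves (3.4). Q.E.D.

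**Lemma 3.2.** *Let G1 hold, and consider a bounded infinite run. If either G3 or A6 holds, then $\delta^k\to0$ and $f_k\to R_*$.*

*Proof.* We first show that, along any sequence of indices tending to infinity,

$$pred_k\to0\quad\text{implies}\quad\delta^k\to0.\tag{3.5}$$

Under A6 this follows from (3.2). Assume G3, and suppose that $pred_k\to0$ along a subsequence on which $\delta^k$ is bounded away from zero. Then $g_k\to0$ along it. Refine the subsequence so that $x_{k+i}\to y_i$ for $0\le i\le M+1$.

The point $y_0$ is stationary, hence nondegenerate. By (2.1), a full step would have length at most $2\|B_k^{-1}\|\|g_k\|$, which tends to zero. So eventually $\delta^k\in D$. Since $D$ is discrete, we may take $\delta^k$ constant. Now $pred_k\to0$ gives $(y_1-y_0)^TB(y_0)(y_1-y_0)=0$. Thus $(y_0,y_1)$ is a flat link.

Suppose that $y_1,\dots,y_i$ are nonstationary. By (3.3) and Step 6, the lengths $\delta^{k+1},\dots,\delta^{k+i}$ are bounded away from zero along the subsequence. So are $pred_{k+1},\dots,pred_{k+i}$, by (3.2). In view of (3.4), there is therefore a first $q\in\{1,\dots,M+1\}$ with $y_q$ stationary.

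For $1\le i<q$, the step $s_{k+i}$ is a vertex or has its length in a fixed finite subset of $D$. Since the sets $S_\delta$ are closed, $(y_i,y_{i+1})$ is a link. We have found a connection, contrary to G3. This proves (3.5).

The rest is the backward induction of [10]. We have $f_{l(k)}\to R_*$. If $f_{l(k)-i}\to R_*$, then

$$\mu_0\,pred_{l(k)-i-1}\le R_{l(k)-i-1}-f_{l(k)-i}\to0 .$$

By (3.5), $\delta^{l(k)-i-1}\to0$, and uniform continuity gives $f_{l(k)-i-1}\to R_*$. These limits therefore hold for each fixed $i\geq0$. Every $k$ equals $l(k+M+1)-i-1$ for some $0\le i\le M$, and the lemma follows. Q.E.D.

The next lemma applies to saddles as well as minimizers. It uses the observation, also exploited in [7], that a long step away from a nondegenerate stationary point produces a large gradient even if it produces no decrease.

**Lemma 3.3.** *Suppose that an infinite run converges to a nondegenerate stationary point. Then A6 holds for the run. For all large $k$ the step is full, and*

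$$\|g_{k+1}\|\le\|g_k\|\min\{\kappa,\|g_k\|^\theta\}+O(\|g_k\|^2).\tag{3.6}$$

*Proof.* Let the limit be $0$, with $f(0)=0$. Then $R_k\ge0$ and $\delta^k\to0$. For some $a>0$ and all large $k$,

$$a\|x_k\|\le\|g_k\|\le\sigma\|x_k\|,\qquad|f_k|\le\sigma\|x_k\|^2 .$$

Given $K\ge2$, call $k$ *long* if $\delta^k>K\|x_k\|$. For a large long $k$ we have $\|g_{k+1}\|\ge a\delta^k/2$ and $\Delta^{k+1}\ge\gamma_0\delta^k$. Hence (3.2) and (3.3) give $pred_{k+1}\ge b(\delta^k)^2$, with $b>0$ independent of $K$. Fix $K$ so that $\sigma/K^2\le b/2$.

Suppose that infinitely many indices are long. Since $\delta^k\to0$, there are arbitrarily large long $k$ such that $\delta^i\le\delta^k$ for every long $i>k$. For such $k$ we have $\delta^i\le\max\{\delta^k,K\|x_i\|\}$ for all $i\ge k$. By induction, $\delta^i=O(\delta^k)$ for $k\le i\le k+M+1$.

Summing the inequalities $f_{i+1}\le f_i-pred_i+\sigma(\delta^i)^3/6$, we obtain for large such $k$

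$$f_i\le(\sigma/K^2-b)(\delta^k)^2+O((\delta^k)^3)<0,\qquad k+2\le i\le k+M+2 .$$

Thus $R_{k+M+2}<0$, a contradiction. So $\delta^k\le K\|x_k\|$ for all large $k$, which gives A6.

By (3.2), for large $k$ every trial step of length at most $K\|x_k\|/\gamma_0$ has $\rho_k\ge\mu$. The last rejected trial of iteration $k$ would have length at most $\delta^k/\gamma_0$, so there is no rejection. Consequently, for large $k$,

$$\delta^k=\min\{\Delta^k,\Delta^k_{\max}\},\qquad\Delta^{k+1}\ge\delta^k .$$

In particular, $\delta^{k+1}<\delta^k$ implies that step $k+1$ is full. Since $\delta^k\to0$, this happens infinitely often.

At a full step, (2.1) and Taylor's theorem give (3.6), as for any inexact Newton method [6]. Also $\delta^k\ge\|g_k\|/\sigma$ by (2.2). For large $k$ it follows that $\delta^{k+1}\le(K/a)\|g_{k+1}\|<\delta^k$. So the next step is full as well. Q.E.D.

**Lemma 3.4.** *Let the tolerance be tight, and let $x^*$ be a saddle which is regular of order $L$. Then $x^*$ has a neighbourhood $V$ with the following property. If $x_k\in V$ in any run, the run does not take full steps at all of the iterations $k,\dots,k+L$.*

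*Proof.* Let $x^*=0$. Consider nonstationary points $z\to0$ whose path is bounded, with last vertex $w$ and residual $r$. Tightness gives $r=o(\|z\|^2)$. Since $B(z)z-g(z)=\frac12T[z,z]+o(\|z\|^2)$, we have

$$z+w=B(z)^{-1}\big(B(z)z-g(z)+r\big)=Q(z)+o(\|z\|^2).\tag{3.7}$$

Since $H$ is nonsingular, $\Pi(B(z))\to\Pi(H)$. So (2.3) and $g(z)=Hz+o(\|z\|)$ give

$$\Pi(H)z=o(\|z\|).\tag{3.8}$$

If the lemma fails, there are strings $z_0,\dots,z_L$ of consecutive iterates, each followed by a full step, with $t=\|z_0\|\to0$. Pass to a subsequence on which $z_0/t$ tends to a unit vector $u$. By (3.7) and induction,

$$z_i/t^{2^i}\to Q^i(u),\qquad 0\le i\le L,$$

whether or not these limits vanish. Then (3.8) gives $\Pi(H)Q^i(u)=0$ for each $i$. This is (3.1), a contradiction. Q.E.D.

**Lemma 3.5.** *Let $H$ be symmetric, with $m$ positive and $d=n-m\ge1$ negative eigenvalues, and let $L=\lceil m/d\rceil$. The symmetric tensors $T$ for which (3.1) has a solution $u\neq0$ lie in the zero set of a nonzero polynomial.*

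*Proof.* The case $m=0$ is trivial. Otherwise take $H=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with the positive eigenvalues first, and allow $T$ and $u$ to be complex.

Condition (3.1) is a system of polynomial equations in $(T,u)$, each homogeneous in $u$. By the main theorem of elimination theory [13], the set of $T$ for which such a system has a nonzero solution is algebraic. It therefore suffices to find one $T$ outside this set.

For $t>1$, let $T$ be the third derivative of

$$\sum_{i=1}^m\frac{\lambda_ix_i^3}{3}+\sum_{j=1}^d\lambda_{m+j}\,x_{m+j}\sum_{i=1}^m i^{\,j-1}t^ix_i^2 .$$

If $u_{m+1}=\dots=u_n=0$, then $Q(u)_i=u_i^2$ for $i\le m$, and $Q(u)_{m+j}=\sum_i i^{\,j-1}t^iu_i^2$. So (3.1) becomes

$$\sum_{i=1}^m i^{\,j-1}\,t^i\,u_i^{2^k}=0,\qquad1\le j\le d,\quad1\le k\le L.\tag{3.9}$$

We use a Newton polygon argument to show that (3.9) has only the zero solution for large $t$. Suppose that there are nonzero solutions along a sequence $t\to\infty$. Normalize them by $\max_i|u_i|=1$, and pass to a subsequence on which

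$$\log|u_i|/\log t\to\omega_i\in[-\infty,0].$$

Consider the affine functions $\zeta\mapsto i+\omega_i\zeta$ with $\omega_i$ finite. There is at least one, and they are distinct because their intercepts differ. Let $I_k$ be the set of indices attaining their maximum at $\zeta=2^k$.

For fixed $k$, normalize the vector $(t^iu_i^{2^k})_{i\le m}$ and take a limit point. This is a nonzero vector supported in $I_k$. By (3.9) it is annihilated by the $d\times m$ Vandermonde matrix $(i^{\,j-1})$. Any $d$ or fewer columns of that matrix are independent, so $|I_k|\ge d+1$.

The functions indexed by $I_k$ agree at one point, so their slopes are distinct. By convexity of the maximum, no slope from $I_k$ exceeds a slope from $I_{k+1}$. Hence there are at least $Ld+1>m$ different slopes, which is impossible. Q.E.D.

**Lemma 3.6.** *For each discrete $D$, the functions satisfying G1–G4 form a generic subset of $\mathcal F$.*

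*Proof.* By taking a countable intersection, we may require all points involved to lie in a fixed closed ball $X$. We may then perturb $f$ by polynomials, multiplied by a fixed cutoff function equal to one near $X$.

*Conditions G1 and G2.* Let $\mathcal B$ consist of the pairs $(H,T)$ such that either $H$ is singular, or $H$ has a negative eigenvalue and (3.1) has a real unit solution with $L=\lceil m/(n-m)\rceil$. Note that $L\le n-1$. The set $\mathcal B$ is closed, by compactness of the unit sphere. It has measure zero by Lemma 3.5 and Fubini's theorem.

The functions having no stationary point $x\in X$ with $(\nabla^2f(x),\nabla^3f(x))\in\mathcal B$ form an open set. To see that it is prevalent, perturb $f$ by $P(x)-a^Tx$, where $P$ has only quadratic and cubic terms. For each $x$, the map

$$P\mapsto(\nabla^2(f+P)(x),\nabla^3(f+P)(x))$$

is an affine bijection. So the pairs $(x,P)$ sent into $\mathcal B$ form a null set. The $C^1$ map $(x,P)\mapsto(\nabla(f+P)(x),P)$ takes this set to a null set, which contains every bad pair $(a,P)$.

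*A transversality statement.* We use the usual multijet argument (cf. [8]). Put $N=n+n(n+1)/2$. For $\nu$ distinct points $y_i$, let

$$J_f(y)=(y_i,g(y_i),B(y_i))_i\in R^{\nu(n+N)} .$$

Let $\Sigma\subset R^{\nu(n+N)}$ be semialgebraic. We claim that, for generic $f$, the set $J_f^{-1}(\Sigma)$ is countable if $\dim\Sigma\le\nu N$, and empty if $\dim\Sigma<\nu N$.

The set $\Sigma$ is a finite union of smooth manifolds [1], so assume that it is one manifold. Polynomials $P$ of degree at most $3\nu-1$ take arbitrary first and second derivatives at $\nu$ distinct points. Hence $(y,P)\mapsto J_{f+P}(y)$ is a $C^1$ submersion. The preimage of $\Sigma$ is a $C^1$ manifold whose dimension is at most that of the space of the $P$.

In this range of dimensions Sard's theorem holds for $C^1$ maps. Applied to the projection of the preimage onto $P$, it shows that $J_{f+P}$ is transverse to $\Sigma$ for almost every $P$. Transversality is an open condition on $f$ over compact sets of tuples and compact subsets of $\Sigma$, so it defines a $G_\delta$ set. The domain of $J_f$ has dimension $\nu n$, and the claim follows.

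*Conditions G3 and G4.* The set $S_\delta$ is the closure of a semialgebraic set with at most $n+1$ points over each $(g,B)$. Closure preserves semialgebraic dimension [1], so $\dim S_\delta\le N$.

The set $S_\delta$ is also invariant under $(g,B,s)\mapsto(Ug,UBU^T,Us)$ for orthogonal $U$. Its fibres over the points $s$ of a sphere therefore have equal dimension. Consequently

$$\dim\{(g,B):(g,B,s)\in S_\delta\}\le N-n+1\qquad(s\ne0).\tag{3.10}$$

Moreover, $\dim Z_\delta=(n-1)+(N-n-1)=N-2$.

There are countably many choices of a chain length $q$ and of radii for the links. It suffices to treat each choice separately.

If $y_0$ is joined to a stationary point by links, a shortest such chain $y_0,\dots,y_q$ has $\nu=q+1$ distinct points. Its image under $J_f$ is determined by $y_0$, by $q$ triples from the sets $S_\delta$, and by $B(y_q)$. So the image lies in a fixed semialgebraic set of dimension at most $n+qN+(N-n)=\nu N$. This proves G4 for generic $f$.

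If a connection exists, take a shortest one. The points $y_1,\dots,y_{q-1}$ are nonstationary, since otherwise it could be cut short. They are distinct, since otherwise a loop could be removed. Both $y_0$ and $y_q$ are stationary.

If $y_q\ne y_0$, there are $\nu=q+1$ distinct points. The preceding count, with $Z_\delta$ for the first link, gives dimension at most $\nu N-2$.

If $y_q=y_0$, there are $\nu=q\ge2$ distinct points. The last displacement is nonzero and is determined by the others. Using (3.10) for the last link, we get dimension at most

$$n+(N-2)+(q-2)N+(N-n+1)=\nu N-1 .$$

Both cases are excluded for generic $f$, which proves G3. Q.E.D.

We can now state the convergence theorems. Theorem 3.1 holds for every tolerance (2.1).

**Theorem 3.1.** *Let G1 hold, and consider a bounded infinite run. If either G3 or A6 holds, then $\|g_k\|\to0$ and the whole sequence $\{x_k\}$ converges. In particular, G1 and G3 imply A6 for this run.*

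*Proof.* Suppose that $\bar x$ is a nonstationary limit point. Take a ball $V$ about $\bar x$ on which $\|g\|\ge\epsilon>0$. By Lemma 3.2, $\delta^k<c\epsilon$ for large $k$. If also $x_k\in V$, then Lemma 3.1 and (3.2) give

$$\delta^k=\Delta^k\le\Delta^{k+1},\qquad f_k-f_{k+1}\ge\tfrac12\mu\epsilon\,\delta^k .$$

The first relation prevents the iterates from staying in $V$, since $\delta^k\to0$. So they travel infinitely often from the concentric ball of half the radius to the outside of $V$. By the second relation, $f$ falls by a fixed positive amount during each passage. This contradicts the convergence of $f_k$.

Thus all limit points are stationary, and $g_k\to0$. Since the run is bounded and $\delta^k\to0$, its set of limit points is connected. By G1 it is a single point. The last assertion follows from Lemma 3.3. Q.E.D.

**Theorem 3.2.** *Let the tolerance be tight.*

(a) *No infinite run converges to a regular saddle. Here $D$ is arbitrary, and none of G1–G4 is assumed.*

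(b) *Under G2 and the hypotheses of Theorem 3.1, the run converges Q-quadratically to a point $x^*$ with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ positive definite.*

*Proof.* A run converging to a regular saddle eventually takes only full steps, by Lemma 3.3. This contradicts Lemma 3.4, and (a) follows.

In (b), the limit given by Theorem 3.1 is nondegenerate, and by (a) it is not a saddle. Its Hessian is therefore positive definite. The rate follows from (3.6), because $\|g_k\|$ and $\|x_k-x^*\|$ are of the same order. Q.E.D.

**Theorem 3.3.** *Let G1 and G2 hold, let the tolerance be tight, and let $\Omega$ be compact. There is $\varepsilon_0>0$, independent of the run, with the following property. If $x_k\in\Omega$, $\|g_k\|\le\varepsilon_0$, and the $n$ steps $s_k,\dots,s_{k+n-1}$ are full, then $B_k$ is positive definite.*

*Proof.* The set $\Omega$ contains finitely many stationary points. Around each saddle take the neighbourhood from Lemma 3.4 with $L=n-1$. Around each of the others take a neighbourhood on which $B$ is positive definite. For small $\varepsilon_0$ these neighbourhoods cover $\{x\in\Omega:\|g(x)\|\le\varepsilon_0\}$. By Lemma 3.4, $x_k$ lies in none of the first kind. Q.E.D.

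**Remark 3.1.** Theorem 3.3 gives a second order stopping test which uses only information that the algorithm already has. By Lemma 3.3, every run covered by Theorem 3.2(b) eventually passes it.

Our main result collects these statements.

**Theorem 3.4.** *Let $f^\circ\in C^3(R^n)$ and let $D$ be discrete. There is a generic set $\mathcal G\subset f^\circ+C^3_b$ such that the following statements hold for every $f\in\mathcal G$, every memory $M$ and every admissible choice of the other data.*

(a) *Every bounded infinite run satisfies A6 and converges to a nondegenerate stationary point.*

(b) *If the tolerance is tight, that point is a strict local minimizer with positive definite Hessian, and the convergence is Q-quadratic.*

(c) *Only countably many starting points admit a finite run.*

*In particular, suppose that $f^\circ$ has compact level sets and that the tolerance is tight. Then, outside a countable set of starting points, every run converges Q-quadratically to a strict local minimizer.*

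*Proof.* Let $\mathcal G$ be the set given by Lemma 3.6. Parts (a) and (b) follow from Theorems 3.1 and 3.2. A finite run is a chain of links ending at a stationary point, so (c) follows from G4. Q.E.D.

## 4. Examples

The first two problems show that Theorem 3.4 does not extend to all smooth functions. The third shows that tightness is necessary even for generic functions.

**Problem 4.1.** *A saddle which is not regular*

$$f(u,v)=\tfrac12u^2+\tfrac14u^4-\tfrac12v^2+\tfrac14v^4,\qquad x_0=(1,0)^T,\qquad\Delta^0\ge\tfrac12 .$$

Condition G1 holds, but $T=0$ at the saddle $(0,0)$. At $(u,0)$ with $0<u\le1$, the path is a single segment ending at the Newton step $(s,0)$, where

$$s=-\frac{u+u^3}{1+3u^2},\qquad 0<u+s=\frac{2u^3}{1+3u^2}\le|s| .$$

The model error is $s^3(u+s/4)<0$, so $\rho>1$. The step lengths decrease, so every step is full and accepted. The run is infinite and converges to the saddle, for every tolerance.

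Each accepted step has $pred_k\ge\frac12(\delta^k)^2$, while $\lambda_1=-1$. Hence A8 cannot exclude saddles if it is imposed only at the radii actually used. It has to be read as a requirement for all radii, which this path does not meet.

**Problem 4.2.** *A run with a nonstationary limit point*

Let $f:R\to R$ be smooth with compact level sets, and let

$$f(x)=-\tfrac16x^3\ \text{ on }[0,\tfrac14],\qquad f(x)=\tfrac1{12}(1+x)^3\ \text{ on }[1,\tfrac32],\qquad f\ge2\ \text{ on }[2,3].$$

Take $M\ge1$, $x_0=3/2$ and $\Delta^k=2$ for all $k$. Halve the radius on rejection, and accept whenever (2.4) holds.

From $1+2b$, with $0<b\le1/4$, the Newton step leads to $b$ and has $\rho>1$. At $b$ the path is the ray in the positive direction, and the trial of length $2$ is rejected. The trial of length $1$ has $pred=(b+b^2)/2\le b$. It is accepted, because $f(1+2b)-f(1+b)\ge b$.

Thus $x_{2k}=1+2^{-k-1}$ and $f'(x_{2k})\to1$. So A6 cannot be removed for all $f$, even with exact Hessians.

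**Problem 4.3.** *Tolerances which are not tight*

Let $n\ge2$, $\kappa>0$ and $\theta\le1$. Write $x=(u,v)\in R\times R^{n-1}$. Let $f$ be any function which, on the unit ball, is sufficiently $C^3$-close to

$$\tfrac12u^2+\tfrac13u^3-\tfrac12\|v\|^2 .$$

Such functions form a nonempty open subset of $\mathcal F$. We show that each of them has uncountably many starting points whose runs are infinite and converge to a saddle.

After a small translation and rotation, the origin is a saddle with Hessian $\mathrm{diag}(a,-A)$. Put $\beta=f_{uuu}(0)$ and $e=\nabla_vf_{uu}(0)$. Then $(a,A,\beta,e)$ is close to $(1,I,2,0)$.

At $x=(u,u^2z)$, as $u\downarrow0$ and uniformly for $\|z\|\le1/4$,

$$g=\big(au+\tfrac12\beta u^2,\ u^2(\tfrac12e-Az)\big)+o(u^2),$$

$$B_{uu}=a+\beta u+o(u),\qquad B_{vu}=eu+o(u),\qquad B_{vv}=-A+o(1).$$

The first vertex is $w_1=-\alpha g$, with $\alpha=(1+O(u^2))/B_{uu}$. Write $x+w_1=(U(u,z),W(u,z))$. Up to terms $o(u^2)$,

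$$U=\frac{\beta u^2}{2a},\qquad W=u^2\Big[\Big(I+\frac Aa\Big)z-\frac e{2a}\Big],\qquad r_1=u^2\Big(0,\ \Big(I+\frac Aa\Big)\Big(\frac e2-Az\Big)-e\Big).$$

For the values $(1,I,2,0)$, these expressions equal $u^2$, $2u^2z$ and $(0,-2u^2z)$. Hence, for each $f$ in a small enough neighbourhood, there is $\epsilon\in(0,1/4]$ such that

$$\tfrac12u^2\le U\le2u^2,\qquad\|W-2u^2z\|\le\tfrac14u^2,\qquad\|r_1\|\le\|g\|^2,\qquad\|g\|\le\kappa\tag{4.1}$$

whenever $0<u\le\epsilon$ and $\|z\|\le1/4$. Since $\theta\le1$, test (2.1) holds and the path ends at $w_1$.

Fix $u_0\in(0,\epsilon]$. Given a sequence $(z_k)$ with $\|z_k\|\le1/4$, define

$$u_{k+1}=U(u_k,z_k),\qquad z_k'=z_k-\frac{W(u_k,z_k)-u_{k+1}^2z_{k+1}}{2u_k^2}.$$

By (4.1), $0<u_{k+1}\le u_k/2$ and $\|z'_k\|\le\frac18+\frac12u_k^2\le\frac14$. So $(z_k)\mapsto(z'_k)$ maps a product of closed balls into itself, continuously in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

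For this fixed point, $W(u_k,z_k)=u_{k+1}^2z_{k+1}$. The points $x_k=(u_k,u_k^2z_k)$ are therefore joined by full steps. They are nonstationary and converge to the saddle.

The step lengths are $u_k(1+O(u_k))$. If $u_0$ is small, they decrease, the first is less than $\Delta^0$, and (3.2) gives $\rho_k\ge\mu$ throughout. Thus every run from $x_0$ follows this sequence. Each sufficiently small $u_0>0$ gives a different starting point.

Generic sets are dense. Hence, for $n\ge2$, the assertion that every bounded infinite run converges to a local minimizer holds for generic $f$ *if and only if* the tolerance (2.1) is tight.

## 5. Concluding Remarks

On the conjugate gradient path with a tight tolerance and discrete radii, hypotheses A6 and A8 can both be dropped for a generic objective. A run approaching a nondegenerate saddle must eventually take nearly exact Newton steps. For a generic third derivative, these steps turn the gradient out of the positive eigenspace, and conjugate gradients then meet nonpositive curvature.

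The results have three limitations. They give no bound on the total number of iterations, and the number $\varepsilon_0$ in Theorem 3.3 depends on $f$. They assume exact derivatives and exact arithmetic. Finally, functions with symmetries may fail to be generic, as Problem 4.1 shows. For a given function, Theorem 3.2(a) still applies at each nondegenerate saddle where (3.1) has no nonzero solution.
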